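# Neural Networks of Linear Size for the Domain of Attraction and Zubov's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of the integral form solution to Zubov's equation. For a power system with $m$ generators, Kang, Sun and Xu proved that $O(m^6/\epsilon^2)$ hyperbolic tangent neurons approximate a finite-horizon truncation of this solution within $\epsilon$ on a bounded set. In Theorem 3, we reduce this number to $O(m\log(m/\epsilon))$ if the total coupling per generator is bounded, and to $O(m^3+m^2\log(1/\epsilon))$ if only the individual parameters are bounded. In Theorem 4, we remove the truncation and the bounded set. Under uniform exponential stability, $O(m\log^2(1/\epsilon))$ neurons approximate the exact solution with relative error $\epsilon$ on the entire state space, and the network is itself a strict Lyapunov function. Linear growth in $m$ is necessary. For general analytic systems, we prove that the optimal number of function evaluations needed to compute the solution at a point is $\Theta(\log^2(1/\epsilon))$.

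## 1 Introduction

The domain of attraction (DOA) of a stable invariant set is a sublevel set of a Lyapunov function that solves Zubov's equation [1]. Kang, Sun and Xu [2] gave this function in an integral form and studied its neural network approximation for the swing equations of $m$ generators. Their Theorem 3 bounds the error of a network with $n^{NN}$ neurons by

$$(C_1m^2+C_2)\frac{m}{\sqrt{n^{NN}}}.\tag{1}$$

It rests on the theory of compositional functions in [3]. Other polynomial bounds in the dimension hold under a small-gain condition [4], also with algebraic rates. Later work includes error estimates and formal verification [5], kernel methods [6], and the existence of strict neural Lyapunov functions whose sublevel sets exhaust the DOA [7]. The last result does not bound the network size. General exponential rates for analytic functions [8] need a power of $\log(1/\epsilon)$ that grows with the dimension. Algorithms can be compiled into networks [9], and the size then depends on the algorithm one supplies.

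The bound (1) has several limitations. Accuracy $\epsilon$ costs $O(m^6/\epsilon^2)$ neurons. The constants depend on Euclidean norms of the vector field and its Jacobian, which may grow with $m$. The function approximated is a finite-horizon truncation, which does not solve Zubov's equation. Finally, a small uniform error does not make the network decrease along trajectories.

This paper addresses each of these limitations. Its contributions are: (a) an exponential rate in place of (1), for the same function and class of networks; (b) a global approximation of the exact solution by a network that is a Lyapunov function, with a number of neurons of optimal order in $m$; (c) matching upper and lower bounds for evaluating the integral form solution of analytic systems. The construction integrates the known quadratic form of the swing equations [10], in which one evaluation takes $O(m)$ nonlinear operations even for dense coupling. Taylor series integration of power systems appears in [11]. Here each Taylor coefficient is obtained from a single evaluation of the vector field.

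## 2 The integral form solution and its truncation

Consider a system

$$\dot x=f(x),\qquad x\in\mathbb R^n,$$

with flow $\phi(t,x)$. Let $\mathcal E$ be a nonempty closed set that is invariant in both time directions. We write $\|\cdot\|$ for the Euclidean norm, $d(x)$ for the distance to $\mathcal E$, and $\mathcal D$ for the DOA of $\mathcal E$. A dot over a function of $x$ denotes its derivative along the flow. Throughout, $\Lambda\ge2$ and $0<\epsilon\le 1/2$.

**Assumption 1.** The field $f$ is $\Lambda$-Lipschitz on $\mathbb R^n$ and bounded on $\mathcal E$. If $d(x)\le1/\Lambda$, then $d(\phi(t,x))\le\Lambda e^{-t/\Lambda}d(x)$ for $t\ge0$.

**Assumption 2.** The weight $W$ is continuous with $d^2/\Lambda\le W\le\Lambda d^2$, and the scale factor satisfies $1/\Lambda\le\alpha\le\Lambda$.

Define

$$z(T,x)=\int_0^TW(\phi(t,x))\,dt,\qquad V_T(x)=\tanh(\alpha z(T,x)),\qquad V=\lim_{T\to\infty}V_T .$$

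The following is a special case of [2, Theorem 2 and Corollary 1].

**Theorem 1** (Kang, Sun and Xu). *Under Assumptions 1 and 2, $V$ is continuous and vanishes exactly on $\mathcal E$. Moreover, $\mathcal D=\{V<1\}$, and on $\mathcal D$ it solves Zubov's equation*

$$\dot V=-\alpha(1-V^2)W.\tag{2}$$

We need a truncation estimate that is uniform across the boundary of $\mathcal D$. A related estimate, on a compact invariant set and for a sufficiently large weight, is in [6].

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $\rho(T)=12\Lambda^{12}e^{-T/\Lambda^4}$. For $T\ge1$ and $x\in\mathbb R^n$:*

1. $z(T,x)\ge\max\{d(x),d(\phi(T,x))\}^2/(3\Lambda^2)$;
2. $(1-V_T(x)^2)\,W(\phi(T,x))\le\rho(T)\min\{1,W(x)\}$;
3. $0\le V(x)-V_T(x)\le\rho(T)\min\{1,W(x)\}$.

*Proof.* (1) The map $\phi(t,\cdot)$ is $e^{\Lambda|t|}$-Lipschitz and preserves $\mathcal E$. Hence

$$e^{-\Lambda|t|}d(x)\le d(\phi(t,x))\le e^{\Lambda|t|}d(x).\tag{3}$$

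Integrate $W\ge d^2/\Lambda$ over $[0,1/\Lambda]$ or $[T-1/\Lambda,T]$, and use $(1-e^{-2})/2>1/3$.

(2) Let $\kappa=\Lambda^{-4}$, and let $\tau\in[0,\infty]$ be the first time at which $d(\phi(t,x))\le1/\Lambda$. With $z=z(T,x)$, we have $\alpha z\ge\kappa\min\{\tau,T\}$ and $1-V_T^2\le4e^{-2\alpha z}$.

If $\tau\le T$, then $d(\phi(\tau,x))=\min\{d(x),1/\Lambda\}$, so

$$W(\phi(T,x))\le\Lambda^4e^{-2\kappa(T-\tau)}\min\{1,W(x)\}.$$

If $\tau>T$, then $\min\{1,W(x)\}\ge\Lambda^{-3}$, and item 1 gives $W(\phi(T,x))\le3\Lambda^4\alpha z\le3\Lambda^4e^{\alpha z}$. In both cases,

$$(1-V_T^2)W(\phi(T,x))\le12\Lambda^7e^{-\kappa T}\min\{1,W(x)\}.\tag{4}$$

(3) The derivative $\partial_TV_T$ is $\alpha$ times the left side of (4). Integrate from $T$ to $\infty$. ∎

## 3 An optimal algorithm based on an ODE solver

As in [2], we compute $z$ by appending $\dot z=W(x)$ to the system. In this section arithmetic is exact, and the cost is the number of points at which $(f,W)$ is evaluated.

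**Assumption 3.** The functions $f$ and $W$ extend holomorphically to the complex $1/\Lambda$-neighborhood of a forward invariant set $\mathcal X\subset\mathbb R^n$. There, $\|f\|\le\Lambda$ and $|W|\le\Lambda$.

**Theorem 2.** *Consider the systems satisfying Assumptions 1–3.*

*(a) For every $x\in\mathcal X$, one can compute $V(x)$ within $\epsilon$ from $C\log^2(1/\epsilon)$ evaluations. The constant $C$ is at most a fixed power of $\Lambda$ and is independent of $n$.*

*(b) For $n=3$, $\Lambda=6$ and small $\epsilon$, every deterministic adaptive algorithm with error at most $\epsilon$ needs $c\log^2(1/\epsilon)$ evaluations in the worst case. Here $c>0$ is an absolute constant.*

The upper bound uses an explicit Runge–Kutta method with nearly coincident nodes. Its underlying idea has precedents in Ono's limiting formulas [12], methods that meet order conditions approximately [13], and Bini's approximate bilinear algorithms [14].

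**Algorithm 1** (one step of length $h$ for $\dot y=F(y)$, with $N\ge1$ evaluations).

1. Set $G(u)=2hF(y+u)$, $P_0=0$ and $\eta_k=2^{-(N+4)3^{N-1-k}}$.
2. For $k=0,\dots,N-1$, compute
$$w_k=\eta_k^{-k}\big[G(P_k(\eta_k))-P_k'(\eta_k)\big],\qquad P_{k+1}(t)=P_k(t)+\frac{w_kt^{k+1}}{k+1}.$$
3. Return $y+P_N(1/2)$.

Two lemmas precede the proof of Theorem 2. In both, $\|\cdot\|_*$ is an arbitrary norm on the complexified state space, and balls refer to this norm. The algorithm does not depend on the norm.

**Lemma 2.** *Suppose $F$ is holomorphic and $2h\|F\|_*\le1$ on the open unit ball about $y$. Then the output of Algorithm 1 is within $2^{-N}$ of the exact solution at time $h$.*

*Proof.* Cauchy's estimate gives $\|DG(u)\|_*\le1/(1-\|u\|_*)$. By Picard iteration, the solution of $u'=G(u)$, $u(0)=0$, is holomorphic in $|t|<1$ and satisfies $\|u(t)\|_*\le|t|$. Thus $u'(t)=\sum_ka_kt^k$ with $\|a_k\|_*\le1$. The exact solution at time $h$ is $y+u(1/2)$.

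We prove $\|w_k-a_k\|_*\le4\eta_k$ by induction. Let $\eta=\eta_k\le1/32$. For $j<k$ we have $\eta_j\le\eta^{3(k-j)}$. Therefore the two vectors

$$u(\eta)-P_k(\eta)\qquad\text{and}\qquad u'(\eta)-P_k'(\eta)-a_k\eta^k$$

have norm at most

$$4\sum_{j<k}\eta^{3(k-j)+j}+\frac{\eta^{k+1}}{1-\eta}\le\frac54\eta^{k+1}.$$

Both $u(\eta)$ and $P_k(\eta)$ lie in the ball of radius $1/2$, on which $G$ is $2$-Lipschitz. The identity

$$\eta^k(w_k-a_k)=\big[G(P_k(\eta))-G(u(\eta))\big]+\big[u'(\eta)-P_k'(\eta)-a_k\eta^k\big]$$

gives $\|w_k-a_k\|_*\le15\eta/4$, which completes the induction. Finally,

$$\|P_N(1/2)-u(1/2)\|_*\le4\eta_{N-1}+\frac{2^{-N}}{N+1}\le2^{-N}.\qquad∎$$

**Lemma 3.** *Let $y(t)$ solve $\dot y=F(y)$. Let $0=t_0<\dots<t_K=T$, $h_k=t_{k+1}-t_k$ and $N\ge K+2$. For each $k<K$, suppose $F$ is holomorphic and $2h_k\|F\|_*\le1$ on the open ball of radius $2$ about $y(t_k)$.*

*Let $y'$ and $y''$ be complex points within $2^{-K-2}$ of $y(0)$. Then the exact solution from $y'$ exists on $[0,T]$. At time $T$, its distance from the numerical solution started at $y''$ is at most*

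$$2^K\big(\|y'-y''\|_*+2^{-N}\big).$$

*Proof.* A solution starting within $1/2$ of $y(t_k)$ remains within $1$ of that point for time $h_k$. There $F$ is $1/(2h_k)$-Lipschitz, by Cauchy's estimate. By Gronwall's inequality, the time-$h_k$ map is $2$-Lipschitz on the ball of radius $1/2$.

By induction and Lemma 2, after $k$ steps both solutions are within $2^k(2^{-K-2}+2^{-N})\le1/2$ of $y(t_k)$. Their mutual distance is at most $2^k\|y'-y''\|_*+(2^k-1)2^{-N}$. ∎

*Proof of Theorem 2.* (a) Choose $T$ with $\rho(T)=\epsilon/2$. Take $F=(f,W)$ and $\|(x,z)\|_*=2\Lambda\max\{\|x\|,|z|\}$. Then $\|F\|_*\le2\Lambda^2$ on the balls in Lemma 3. Apply that lemma with $K=\lceil4\Lambda^2T\rceil$ equal steps and $N=K+2+\lceil\log_2(1/\epsilon)\rceil$.

The error in $\alpha z$ is at most $\epsilon/8$, and Lemma 1 bounds the truncation error by $\epsilon/2$. The cost is $KN\le C\log^2(1/\epsilon)$.

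(b) Let $x=(\theta_1,\theta_2,u)$ and $\alpha=1$, and take

$$f=(1,\sqrt2,-\sin u),\qquad \mathcal E=\{u\in2\pi\mathbb Z\},\qquad W_0=1-\cos u,\qquad\mathcal X=\mathbb R^3.$$

For an integer $k\ge1$, set $T=20k$ and $x_0=(0,0,2\arctan e^T)$. Along the trajectory from $x_0$, we have $W_0=2/(1+e^{2(t-T)})$. Hence $W_0\ge1$ on $[0,T]$, and its integral over $[0,\infty)$ is $I_0=\log(1+e^{2T})\le41k$.

Suppose the algorithm makes fewer than $k^2$ evaluations on this input. By linear algebra, there is a function

$$q(\theta)=\sum_{j\in\{0,\dots,k-1\}^2}c_je^{\mathrm ij\cdot\theta},\qquad\sum_j|c_j|^2=1,$$

that vanishes at the angles of all evaluation points. The algorithm cannot distinguish $W_0$ from

$$W_1=W_0\,(1+e^{-3k}|q|^2).$$

The trigonometric polynomial $|q|^2$ has an entire extension, bounded by $k^2e^{2k}\le e^{3k}$ when $|\operatorname{Im}\theta_i|\le1$. Thus $W_0\le W_1\le2W_0$ on $\mathbb R^3$, and both inputs satisfy Assumptions 1–3 with $\Lambda=6$.

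For integers $(a,b)\ne0$ we have $|a^2-2b^2|\ge1$. The frequencies $j_1+\sqrt2j_2$ are therefore separated by at least $1/(3k)$. For real frequencies $\nu_j$ separated by at least $\Delta$, the Montgomery–Vaughan inequality [15] states that

$$\int_0^T\Big|\sum_jc_je^{\mathrm i\nu_jt}\Big|^2dt\ge\Big(T-\frac{2\pi}{\Delta}\Big)\sum_j|c_j|^2 .$$

Here the right side is at least $(20-6\pi)k\ge1$. So the integral $I_1$ of $W_1$ satisfies $I_0+e^{-3k}\le I_1\le82k$, and

$$\tanh I_1-\tanh I_0\ge e^{-3k}\cosh^{-2}(82k)\ge e^{-167k}.$$

Consequently, $k^2$ evaluations are necessary whenever $2\epsilon<e^{-167k}$. ∎

## 4 From the algorithm to a neural network

A *network* is a finite sequence of neurons. Each neuron is $\tanh$ of an affine function of the input and earlier neurons. The output is an affine function of the input and the neurons. Thus linear nodes are not counted, edges may skip layers, and weights are unrestricted. This is the convention of [3], on which (1) is based. A network is *strictly layered* if each layer reads only the preceding layer.

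We use the standard finite difference approximation of a square (see [16]),

$$q_\theta(u)=\frac{\tanh(1+\theta u)+\tanh(1-\theta u)-2\tanh1}{\theta^2\tanh''(1)},\qquad\theta>0.\tag{5}$$

It satisfies $|q_\theta(u)-u^2|\le C\theta^2u^4$ and converges to $u^2$ in $C^2$ on bounded sets as $\theta\to0$. It is even. It increases for $u\ge0$, because $\tanh''(1)<0$ and $|1-\theta u|\le1+\theta u$.

The $C^2$ norm below is the largest of the suprema of the absolute value, the Euclidean norm of the gradient, and the operator norm of the Hessian.

**Lemma 4.** *Suppose a real polynomial is computed by affine operations and $M$ multiplications. On every compact set, it is a $C^2$ limit of networks with $4M+1$ neurons, each of which is bounded on the whole space.*

*Proof.* Replace each product $uv$ by $(q_\theta(u+v)-q_\theta(u-v))/4$. Pass the output through $u\mapsto\tanh(\theta u)/\theta$, and let $\theta\to0$. By the chain rule, finite compositions preserve local $C^2$ convergence. ∎

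## 5 An application: power systems

### 5.1 The swing equations

Let $\delta_i$ be the rotor angles and $v_i=\omega_i-\omega_0$ the speed deviations. With $x=(\delta,v)\in\mathbb R^{2m}$, the model of [2] reads

$$\dot\delta_i=v_i,\qquad \dot v_i=p_i-\gamma_iv_i-\sum_{j}\big[b_{ij}\sin(\delta_i-\delta_j)+g_{ij}\cos(\delta_i-\delta_j)\big].\tag{6}$$

In the notation of [2], $p_i=\frac{\omega_0}{2H_i}(P_m-E_i^2G_{ii})$ and $\gamma_i=\frac{D}{2H_i}$. For $j\neq i$, $(b_{ij},g_{ij})=\frac{\omega_0E_iE_j}{2H_i}(B_{ij},G_{ij})$, and the diagonal entries are zero. Losses and dense coupling are allowed.

**Assumption 4.** We have $|p_i|\le\Lambda$ and $0\le\gamma_i\le\Lambda$. Every row sum and column sum of the matrix $(|b_{ij}|+|g_{ij}|)$ is at most $\Lambda$.

Fix $x^*=(\delta^*,0)$ with $\delta^*\in[-\pi,\pi]^m$. Let $\mathcal E$ be the line through $x^*$ with direction $(\mathbf 1,0)$. It consists of equilibria whenever $x^*$ is an equilibrium. Let $\Pi$ be the orthogonal projection with kernel $\mathbb R(\mathbf 1,0)$, so that $d(x)=\|\Pi(x-x^*)\|$.

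For $R\ge1$, define the box $\mathcal R_R=\{\|x-x^*\|_\infty\le R\}$. Since $|\dot v_i+\gamma_iv_i|\le2\Lambda$, trajectories from $\mathcal R_R$ satisfy

$$|v_i(t)|\le Re^{-\gamma_it}+2\Lambda\min\{t,1/\gamma_i\},\qquad|\dot v_i(t)|\le\Lambda Re^{-\gamma_it}+4\Lambda.\tag{7}$$

### 5.2 Neural network approximations of $V_T$ and $V$

The first result concerns the function treated in [2, Theorem 3].

**Theorem 3.** *Suppose Assumption 4 holds. Let $W=\|f\|^2/1000$ and $T,\alpha>0$.*

*(a) There is a network with $|V^{NN}-V_T|\le\epsilon$ on $\mathcal R_R$ and*

$$n^{NN}\le Cm\Lambda\big(\Lambda+\log(m/\epsilon)\big),$$

*where $C$ depends only on $R$, $T$ and $\alpha$.*

*(b) The same accuracy is attained by a strictly layered network with at most $C'm\log^2(m/\epsilon)$ neurons and with weights and biases bounded by $(m/\epsilon)^{C'}$. Here $C'$ depends only on $R$, $T$, $\alpha$ and $\Lambda$.*

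For fixed $\Lambda$, part (a) replaces (1) by $m\exp(-c\,n^{NN}/m)$, whenever this quantity is at most $1/2$. If only the individual parameters are bounded, then $\Lambda=O(m)$, and $O(m^3+m^2\log(1/\epsilon))$ neurons suffice.

The weight $\|f\|^2$ vanishes at every equilibrium, including those outside $\mathcal E$, so it cannot characterize the DOA of $\mathcal E$. For the exact solution we use the other type of weight proposed in [2], the squared distance.

**Theorem 4.** *Let $x^*$ be an equilibrium and $W=d^2$. Suppose Assumptions 1, 2 and 4 hold, and $\gamma_i\ge1/\Lambda$ for all $i$. There is a network with*

$$n^{NN}\le Cm\log^2(1/\epsilon),$$

*where $C$ is at most a fixed power of $\Lambda$, that has the following properties.*

1. *$|V^{NN}(x)-V(x)|\le\epsilon V(x)$ for every $x\in\mathbb R^{2m}$.*
2. *On $\Omega=\{V^{NN}<1-\epsilon\}$, the network solves Zubov's equation (2) exactly for a nearby weight:*
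$$\dot V^{NN}=-\alpha\big(1-(V^{NN})^2\big)\widetilde W,\qquad|\widetilde W-W|\le\epsilon W.$$
3. *The network is a strict Lyapunov function for $\mathcal E$ on $\Omega$. The set $\Omega$ is forward invariant, and $\{V<1-2\epsilon\}\subset\Omega\subset\mathcal D$.*

Every system (6) with positive damping and an exponentially stable line of equilibria meets these hypotheses for some $\Lambda$.

**Example 1.** Take $p=0$, $g=0$, $\gamma_i=1$, $b_{ij}=1/m$ for $i\ne j$, and $x^*=0$. Transverse to $\mathcal E$, the linearization splits orthogonally into copies of $\ddot u+\dot u+u=0$ and one copy of $\dot u=-u$. The remainder has norm at most an absolute constant times $d(x)^2$. Hence one value of $\Lambda$ serves for all $m$.

Both theorems rely on the next lemma. Its proof uses a norm that combines the maximum and Euclidean norms, which keeps $\log m$ out of Theorem 4.

**Lemma 5.** *Suppose Assumption 4 holds and $W$ is $\|f\|^2/1000$ or $d^2$. Let $\mathcal K\subset\mathcal R_R$ be compact. Let $S\ge\Lambda$ bound $\|x-x^*\|$, $\|f(\phi(t,x))\|$ and $d(\phi(t,x))$ for $x\in\mathcal K$ and $0\le t\le T$. Suppose a partition of $[0,T]$ into $K$ steps satisfies*

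$$70h_k\big(\Lambda+\|f(\phi(t_k,x))\|_\infty\big)\le1\qquad(x\in\mathcal K,\ k<K).\tag{8}$$

*For $0<\sigma<1$, there is a globally bounded network $\hat z$ with $\|\hat z-z(T,\cdot)\|_{C^2(\mathcal K)}\le\sigma$. It has at most*

$$C_0\,m\big(K^2+K\log(S/\sigma)+R\big)$$

*neurons, where $C_0$ is an absolute constant.*

*Proof.* Following [10], introduce $c=\cos\delta$ and $s=\sin\delta$. Let $\circ$ denote the componentwise product. The state $y=(\delta,v,c,s,z)$ satisfies the polynomial system $\dot y=F(y)$ given by

$$\begin{aligned}\dot\delta&=v,&\dot v&=p-\gamma\circ v-s\circ(bc+gs)-c\circ(gc-bs),\\ \dot c&=-v\circ s,&\dot s&=v\circ c,\qquad\dot z=W.\end{aligned}\tag{9}$$

Here $W$ is the sum of the squares of the components of $(\dot\delta,\dot v)/\sqrt{1000}$, or of $\Pi(x-x^*)$. One evaluation of $F$ takes $6m$ multiplications besides affine operations.

*Step 1: a bound for $F$.* On $\mathbb C^m$, let $|u|_S=\max\{\|u\|_\infty,\|u\|/S\}$. Then $|u\circ w|_S\le\|u\|_\infty|w|_S$. By Assumption 4 and Schur's test, $b$ and $g$ have operator norm at most $\Lambda$ for this norm. Set

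$$\|y\|_*=\max\big\{|\delta|_S,\ |v|_S,\ |c|_S,\ |s|_S,\ |z|/(16S^6)\big\}.$$

Fix $x\in\mathcal K$. Let $y(t)$ be its trajectory in (9), and let $\nu=\|f(\phi(t_k,x))\|_\infty\le S$. At $y(t_k)$, each of the first four blocks of $F$ has norm at most $\max\{1,\nu\}$.

Perturb $y(t_k)$ by a vector of norm less than $2$. Since $\|c\|_\infty,\|s\|_\infty\le1$, the identity

$$(s+u)\circ b(c+u')-s\circ bc=u\circ b(c+u')+s\circ bu'$$

shows that this coupling term changes by at most $8\Lambda$. The same holds for the other three coupling terms. The damping term changes by at most $2\Lambda$, and $v\circ s$ and $v\circ c$ change by at most $6+2\nu$.

The first four blocks are therefore bounded by $35(\Lambda+\nu)\le70S^2$ on this ball. The two weights are bounded by $2S^2(70S^2)^2/1000$ and $(1+2\sqrt2)^2S^2$, respectively. Both numbers are below $16S^6$. By (8), $2h_k\|F\|_*\le1$ on the ball, as Lemma 3 requires.

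*Step 2: the initial state.* Set

$$r=2^{-K-4},\qquad N=3K+11+\lceil\log_2(16S^6/\sigma)\rceil,\qquad J=N+\lceil3(R+1)+\log_2(2S)\rceil .$$

For complex $x'=(\delta',v')$ with $\|x'-x\|\le r$, the point $y'=(x',\cos\delta',\sin\delta',0)$ is within $2r$ of $y(0)$. Form $y''$ by replacing the sines and cosines with their Taylor polynomials of degree $J$ at $\delta_i^*$.

With $u=\delta'-\delta^*$, the $i$th remainder is at most $|u_i|2^{-J}e^{2|u_i|}$. Since $|u_i|\le R+1$ and $\|u\|\le2S$, we obtain $\|y'-y''\|_*\le2^{-N}$. In particular, both points are within $2^{-K-2}$ of $y(0)$.

*Step 3: integration.* Apply Algorithm 1 for $K$ steps from $y''$, and let $Z(x')$ be the last component of the result. This is a real polynomial in $x'$ that does not depend on $x$. With Horner's rule for the initial state, it takes at most $2mJ+6mKN$ multiplications.

The last component of the exact solution from $y'$ is a holomorphic extension of $z(T,\cdot)$. Lemma 3 gives

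$$|Z(x')-z(T,x')|\le16S^6\,2^{K+1-N}\le\sigma r^2/4 .$$

Cauchy's estimates in each real direction at $x$ now give $\|Z-z(T,\cdot)\|_{C^2(\mathcal K)}\le\sigma/2$. Apply Lemma 4. ∎

*Proof of Theorem 3.* (a) By (7), $\|f\|_\infty\le\Lambda(R+2T+4)$ up to time $T$ along trajectories from $\mathcal R_R$. Apply Lemma 5 with $\mathcal K=\mathcal R_R$, equal steps, and

$$K=\lceil70\Lambda T(R+2T+5)\rceil,\qquad S=\sqrt{2m}\,\Lambda(R+2T+4)(1+T),\qquad\sigma=\frac{\epsilon}{1+\alpha}.$$

Then $V^{NN}=\tanh(\alpha\hat z)$ has the stated accuracy and size.

(b) Constants may now depend on $\Lambda$. Thus $K=O(1)$ and $N,J=O(\log(m/\epsilon))$. In Algorithm 1, replace $w_k$ by the exact Taylor coefficient $a_k$. The bound in Lemma 2 remains valid, so the resulting polynomial is still within $\sigma/2$ of $z(T,\cdot)$.

Write the first four blocks of (9) as $\dot Y=\bar p+LY+B(Y,Y)$. The linear map $L$ and the bilinear map $B$ are bounded by a constant in the maximum norm. In the time variable of Algorithm 1, the Taylor coefficients of $Y$ obey

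$$Y_{j+1}=\frac{2h}{j+1}\Big(\bar p\,\mathbf 1_{j=0}+LY_j+\sum_{i=0}^jB(Y_i,Y_{j-i})\Big).\tag{10}$$

By (7) and the proofs of Lemmas 2 and 3, at every step $\|Y_0\|_\infty\le C$ and $\|Y_j\|_\infty\le1$ for $j\ge1$.

Arrange the computation in rounds, each of which carries forward all quantities still needed. The Lipschitz bounds below refer to the maximum norm, within distance $1$ of the exactly computed values.

- Horner's rule takes $J$ rounds. Each has $O(m)$ products and copies and is $C$-Lipschitz.
- The recurrence (10) takes $KN$ rounds. Each has $O(mN)$ products and copies. Each is $C$-Lipschitz, because the factor $1/(j+1)$ offsets the number of terms.
- Each of the $K$ steps ends with a round that forms $\sum_j2^{-j}Y_j$ and updates $z$. Since $W=\|\dot x\|^2/1000$, the increment of $z$ is a quadratic form in the $Y_j$, with at most $2mN^2$ terms and coefficients at most $CN^2$. This round is $CmN^4$-Lipschitz.

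Realize each round by one layer, using (5) for products and $\tanh(\theta u)/\theta$ for copies. This takes $O(mN^2)$ neurons in total.

All exact values are $O(m)$, so each layer introduces an error of at most $(m/\epsilon)^C\theta^2$. The product of the Lipschitz bounds is at most $C^{J+KN}(CmN^4)^K$, which is polynomial in $m/\epsilon$. Choose $\theta$ to be a sufficiently high fixed power of $\epsilon/m$. By induction over the layers, every accumulated error is then below $\sigma/2$. The weights are polynomially bounded in $m/\epsilon$, and a final neuron applies $\tanh(\alpha\,\cdot)$. ∎

*Proof of Theorem 4.* Let $\xi=\Pi(x-x^*)$. The functions $f$, $W$, $z$ and $V$ depend only on $\xi$, with $W=\|\xi\|^2$ and $\|f\|\le\Lambda\|\xi\|$. The network will also depend only on $\xi$. Write $B_R=\{\|\xi\|\le R\}$, and choose

$$\sigma=\frac{\epsilon^2}{20\Lambda^3},\qquad R^2=3\Lambda^3\big(\log(2/\epsilon)+1\big),\qquad\rho(T)=\sigma .$$

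We abbreviate $z(T,\cdot)$ to $z$. Each constant $C$ in this proof is at most a fixed power of $\Lambda$.

*Step 1: approximation on a ball.* Apply Lemma 5 to $x^*+B_{2R}\subset\mathcal R_{2R}$. By (3), we may take $S=2\Lambda Re^{\Lambda T}$, which does not involve $m$. By (7),

$$\|f(\phi(t,x))\|_\infty\le2\Lambda Re^{-t/\Lambda}+2\Lambda^2 .$$

So (8) permits steps of length $1/(CR)$ until time $\Lambda\log(2R)$, and of length $1/C$ afterwards. Hence $K\le C(R\log(2R)+T)\le C\log(1/\epsilon)$. We obtain a bounded network $\hat z$ with at most $Cm\log^2(1/\epsilon)$ neurons and $\|\hat z-z\|_{C^2(B_{2R})}\le\sigma$.

*Step 2: control outside the ball.* Let $Q(\xi)=\sum_iq_\theta(\xi_i)$, with $\theta$ so small that $|Q-\|\xi\|^2|\le R^2/2$ on $B_{2R}$. Then $Q\le3R^2/2$ on $B_R$. Since $Q$ increases along rays from the origin, $Q\ge7R^2/2$ outside $B_{2R}$. Define

$$u_0=\hat z+A\big(1+\tanh(A(Q-2R^2))\big).$$

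The added term is nonnegative and is at least $A$ outside $B_{2R}$. It tends to zero in $C^2(B_R)$ as $A\to\infty$. By the boundedness of $\hat z$ and Lemma 1(1), a large $A$ gives

$$\|u_0-z\|_{C^2(B_R)}\le2\sigma,\qquad u_0\ge\frac{R^2}{3\Lambda^2}-\sigma\quad\text{for }\|\xi\|\ge R .$$

*Step 3: correction at the equilibrium.* The function $z$ attains its minimum $0$ at $\xi=0$. Thus $|u_0(0)|\le2\sigma$ and $\|\nabla u_0(0)\|\le2\sigma$. Set

$$u=u_0-u_0(0)-\sigma\tanh\big(\nabla u_0(0)\cdot\xi/\sigma\big),\qquad V^{NN}=\tanh(\alpha u).$$

Steps 2 and 3 add $4m+3$ neurons. The difference $u-z$ vanishes at the origin together with its gradient, and its Hessian has norm at most $6\sigma$ on $B_R$. Therefore

$$|u-z|\le3\sigma W,\qquad|\dot u-\dot z|\le6\Lambda\sigma W\qquad\text{on }B_R.\tag{11}$$

For $\|\xi\|\ge R$, we have $\alpha u\ge R^2/(3\Lambda^3)-4\Lambda\sigma\ge\log(2/\epsilon)$.

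*Step 4: property 1.* For $\|\xi\|\ge R$, both $V$ and $V^{NN}$ lie in $[1-\epsilon/4,1]$. This proves property 1 there. It also shows that $\xi\in B_R$ on $\Omega$.

On $B_R$, (11) and Lemma 1(1) give $|u-z|\le9\Lambda^2\sigma z$. By the concavity of $\tanh$ on $[0,\infty)$,

$$|V^{NN}-V_T|\le9\Lambda^2\sigma V_T.\tag{12}$$

Lemma 1(1) also gives $V\ge\tanh(W/(3\Lambda^3))\ge\min\{1,W\}/(4\Lambda^3)$. Hence $V-V_T\le4\Lambda^3\sigma V$, by Lemma 1(3). Adding this to (12) proves property 1.

*Step 5: properties 2 and 3.* On $\Omega$, (12) yields $1-V_T^2\ge1-V_T\ge\epsilon/2$. By Lemma 1(2), $W(\phi(T,x))\le2\sigma W(x)/\epsilon$. Since $\dot z=W(\phi(T,x))-W(x)$, (11) gives

$$|\dot u+W|\le(2\sigma/\epsilon+6\Lambda\sigma)W\le\epsilon W .$$

Property 2 follows with $\widetilde W=-\dot u$.

By property 1, $V^{NN}$ vanishes on $\mathcal E$ and is positive elsewhere. By property 2, it strictly decreases on $\Omega\setminus\mathcal E$, so $\Omega$ is forward invariant. The two inclusions follow from property 1 and Theorem 1. ∎

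### 5.3 Is it possible to use fewer neurons?

The dependence on $m$ is optimal in Theorem 4, and it is optimal up to the logarithm in Theorem 3(a).

**Theorem 5.** *(a) Under the hypotheses of Theorem 4, every network with at most $2m-3$ neurons satisfies $\sup_{\mathbb R^{2m}}|V^{NN}-V|\ge1/2$.*

*(b) Under the hypotheses of Theorem 3, suppose $x^*$ is an equilibrium. Every network with at most $m-2$ neurons satisfies $\sup_{\mathcal R_R}|V^{NN}-V_T|\ge c$, where $c>0$ depends only on $R$, $T$, $\alpha$ and $\Lambda$.*

*Proof.* A network depends on $x$ through at most $n^{NN}+1$ linear forms. It is constant along their common kernel.

(a) The kernel has dimension at least $2$, so it contains a vector $e$ with $\Pi e\ne0$. We have $V(x^*)=0$, while $V(x^*+te)\to1$ as $t\to\infty$, by Lemma 1(1).

(b) The kernel contains a vector $(0,v)$ with $\|v\|_\infty=R$. By (7), on the trajectory from $x^*+(0,v)$ some $|v_i|$ stays at least $R/2$ until time $t_0=\min\{T,1/(10\Lambda)\}$. So $V_T\ge\tanh(\alpha t_0R^2/4000)$ at this point, whereas $V_T(x^*)=0$. ∎

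**Remark.** Theorem 2(b) concerns function evaluations over a class of analytic systems. It is not a lower bound on neurons, and we do not determine the optimal dependence of $n^{NN}$ on $\epsilon$. Algorithm 1 has very large coefficients, which the networks of Theorems 3(a) and 4 inherit. It is not intended for floating point computation. Theorem 3(b) shows that, in the finite-horizon problem, moderate weights and strict layering together cost only one more logarithmic factor.

## 6 Conclusions

For power systems with uniformly bounded coupling and stability constants, the least number of neurons that approximates the exact solution of Zubov's equation to a fixed accuracy below $1/2$ is $\Theta(m)$. Accuracy $\epsilon$ costs at most a factor of order $\log^2(1/\epsilon)$. The resulting networks are Lyapunov functions whose invariant sublevel sets exhaust the DOA as $\epsilon\to0$. For the finite-horizon function of [2], the algebraic rate (1) improves to an exponential rate. The networks are constructed from the model parameters, and whether training on sampled values can find networks of comparable size remains open.
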